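\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Msym}{\mathfrak{M}_{\mathrm{sym}}}
\newcommand{\Mkn}{\mathfrak{M}_{\mathrm{known}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust mean estimation under star-shaped constraints\\ from polylogarithmically many heavy-tailed observations}
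\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a mean in a star-shaped set $K\subseteq\R^n$ of diameter $d$ from $N$ observations with covariance at most $\sigma^2I$, a fraction $\varepsilon$ of which are adversarially corrupted. Peng, Prasadan and Neykov showed that the minimax squared $\ell_2$ risk is of order $\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2$, and of order $\max(\delta^{*2},\varepsilon^2\sigma^2)\wedge d^2$ for symmetric or known noise, where
\[
\delta^*=\sup\Big\{\delta\ge0:\ N\delta^2/\sigma^2\le\log M^{\rm loc}(\delta,c)\Big\}.
\]
Both results assume $N\gtrsim\sup_\delta\log M^{\rm loc}(\delta,c)$, which means $N\gtrsim n$ whenever $K$ has an interior point. We prove that for symmetric or known noise, and for every star-shaped $K$, it suffices to have
\[
N\gtrsim\log^2n\,\log\log n,
\]
with no logarithmic loss in the rate. The same sample size gives the first rate for asymmetric noise whose law has a constant overlap with its reflection. For arbitrary noise we weaken the assumption to $N\gtrsim\log M^{\rm loc}(\sigma,c)$. Lower bounds show that order $\log n$ observations are needed for symmetric noise, and $n^{1-o(1)}$ for arbitrary noise.
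\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Setting}

We work in the contamination model of \cite{PPN}.

\begin{definition}
The clean sample is $\tilde X_i=\mu+\xi_i$, $i\in[N]$, where the $\xi_i\in\R^n$ are independent copies of a noise vector $\xi$. An adversary $\mathcal C$, who knows the model and the estimator, inspects $\tilde X$ and replaces at most $\varepsilon N$ points by arbitrary vectors. We observe $X=\mathcal C(\tilde X)$.
\end{definition}

The mean lies in a known star-shaped set $K$ of diameter $d\in(0,\infty]$, and $\sigma,\varepsilon$ are known. Let $\Xi_{\sigma^2}$ be the family of centered laws with covariance $\preceq\sigma^2I$. The minimax risk is
\[
\M=\inf_{\hat\mu}\ \sup_{\mu\in K}\ \sup_{\xi\in\Xi_{\sigma^2}}\ \sup_{\mathcal C}\ \E\|\hat\mu(X)-\mu\|^2 .
\]
For $\alpha\in(0,1]$, define $\M_\alpha$ in the same way over the laws in $\Xi_{\sigma^2}$ that satisfy $\TV(\xi,-\xi)\le1-\alpha$. The case $\alpha=1$ is the family $\Xi^{\rm sym}_{\sigma^2}$ of symmetric laws, and we write $\Msym=\M_1$. Symmetry means only that $\xi$ and $-\xi$ have the same law, so the coordinates may be arbitrarily dependent. For known noise, $\Mkn$ is obtained from $\M$ by moving the supremum over $\xi$ outside the infimum.

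Our question is how many observations are needed before these risks are governed by the local entropy of $K$, as they are for Gaussian noise.

\subsection{Related Work}

Describing minimax rates by local entropy goes back to \cite{LeCam,Birge}. For Gaussian noise, \cite{Ney23} treated bounded convex sets, \cite{PrN} treated star-shaped sets under contamination, and \cite{PeN} covered contamination levels up to $1/2$. None of these Gaussian results restricts the sample size. The closest work to ours is \cite{PPN}. It proves, for $\varepsilon$ below a constant, that
\begin{equation}\label{eq:rates}
\M\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2,\qquad
\Msym\asymp\Mkn\asymp\max(\delta^{*2},\varepsilon^2\sigma^2)\wedge d^2,
\end{equation}
provided that
\begin{equation}\label{eq:old}
N\gtrsim\sup_{\delta>0}\log M^{\rm loc}(\delta,c).
\end{equation}
Condition \eqref{eq:old} forces $\delta^*\lesssim\sigma$. It therefore excludes every problem whose effective dimension $N\delta^{*2}/\sigma^2$ is much larger than $N$.

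Outside this regime, the sharp heavy-tailed results we know concern particular geometries. With one observation, \cite{CCNT} found that sparse estimation is much harder than under Gaussian noise. For unconstrained estimation in $\ell_p$ norms, \cite{ACHLZ} located the sample size at which the Gaussian rate sets in; for $\ell_\infty$ it is of order $\log n$. For certain type-2 convex bodies, \cite{Ney25} gave efficient estimators that are optimal up to logarithmic factors. The general-norm estimators of \cite{LM,DL} have bounds involving a Rademacher average of the noise, which can be polynomially larger than its Gaussian counterpart even for symmetric noise \cite{ACHLZ}. Symmetry was used in \cite{NST} to improve the dependence on $\varepsilon$ for classes that include product and elliptical laws.

Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by $N\gtrsim\log^2n\log\log n$ for every star-shaped set. It covers symmetric noise, known noise, and asymmetric noise with constant overlap $\alpha$. For arbitrary noise, Theorem \ref{thm:general} replaces the supremum in \eqref{eq:old} by the single scale $\delta=\sigma$. The latter is a refinement of the tournament argument of \cite{PPN}. The main result requires a different estimator, which locates $\mu$ from the Jacobian of a data-dependent clipping map.

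Several ingredients are borrowed. Clipping symmetric noise goes back to \cite{Huber}, and we control Jacobians by Gaussian integration by parts \cite{Stein}. Matrix exponential weights with capped eigenvalues are due to \cite{WK}; see \cite{HLZ} for regret minimization in robust mean estimation. To amplify confidence we use the pinning argument of \cite{Mon,RT}, which \cite{BV} applied to adaptive adversaries. Deriving robustness from stability over subsets follows the principle described in \cite{CSV}.

\subsection{Organization of the Paper}

Section \ref{sec:lower} contains lower bounds on the risk and on the sample size. Section \ref{sec:frame} builds the clipping map and the algorithm that uses it. Sections \ref{sec:general} and \ref{sec:sym} give the minimax rates for general noise and for symmetric or known noise. Examples follow in Section \ref{sec:ex} and open questions in Section \ref{sec:disc}. The proofs are in the appendices.

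\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $B(\nu,r)$ for a closed ball, and $\proj_{\mathcal A}$ for the nearest-point map onto a closed convex set $\mathcal A$. A \emph{density matrix} is a positive semidefinite matrix $\rho$ with trace one. Its entropy is $S(\rho)=-\tr\rho\log\rho$. Throughout,
\[
R=\lceil\log_2(n+1)\rceil,\qquad m=2R+16,\qquad N_0(n)=R^2\log(R+1).
\]

\begin{definition}[Local Metric Entropy]
An $\eta$-packing is a set whose distinct points are more than $\eta$ apart. Let $M^{\rm loc}(\delta,c)$ be the largest size of a $(\delta/c)$-packing of $K\cap B(\nu,\delta)$ over all $\nu\in K$. We fix $c\ge2048$ and put
\[
h(\delta)=\log M^{\rm loc}(\delta,c),\qquad
\delta^*=\sup\{\delta\ge0:N\delta^2/\sigma^2\le h(\delta)\},\qquad
\delta_1=2\delta^*+\sigma/\sqrt N .
\]
\end{definition}

\begin{definition}[Star-shaped Set]
The set $K$ is star-shaped if some $k^*\in K$ satisfies $[k^*,\nu]\subseteq K$ for all $\nu\in K$.
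\end{definition}

For such a set, $h$ is finite and non-increasing on $(0,\infty)$, and $K$ contains a segment of every finite length up to $d/3$ \cite[Lemma A.1]{PeN}. Implied constants may depend on $c$, and any other dependence is stated.

\begin{lemma}\label{lem:basic}
We have $1\vee h(\delta_1)\le N\delta_1^2/\sigma^2$ and $\delta_1\wedge d\le5\delta^*$. Dividing $N/\sigma^2$ by $a^2\ge1$ multiplies $\delta^*$ by at most $a$.
\end{lemma}

\begin{proof}
The first claim holds because $\delta_1>\delta^*$ and $\delta_1\ge\sigma/\sqrt N$. For $\delta\le d/3$, three points on a segment give $h(\delta)\ge\log3$. Hence $\delta^*\ge(\sigma/\sqrt N)\wedge(d/3)$, which gives the second claim. Finally, $N\delta^2/(a\sigma)^2\le h(\delta)$ implies $N(\delta/a)^2/\sigma^2\le h(\delta/a)$.
\end{proof}

For each $\eta>0$ we fix a maximal $\eta$-packing $T_\eta$ of $K$. It is locally finite, and every point of $K$ is within $\eta$ of it. Ties and eigenbases are always chosen by a Borel rule. Our estimators may use auxiliary randomness independent of $X$. By Jensen's inequality, averaging over it gives a deterministic estimator with no larger risk.

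\section{Lower Bounds}\label{sec:lower}

\paragraph{Risk Lower Bound.} The rates in \eqref{eq:rates} are lower bounds at every sample size. This is known from \cite{PrN,PPN}, apart from a small change needed for $\M_\alpha$.

\begin{lemma}[Risk Lower Bound]\label{lem:lower}
For all $N\ge1$, $\varepsilon\le1/4$ and $\alpha\le1/2$,
\[
\M\ge\M_\alpha\gtrsim\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2,\qquad
\Msym\wedge\Mkn\gtrsim\max(\delta^{*2},\varepsilon^2\sigma^2)\wedge d^2 .
\]
\end{lemma}

\paragraph{Sample Size Lower Bounds.} The next two lemmas limit how far \eqref{eq:old} can be relaxed. Both hold with $\varepsilon=0$. The first is a version, for known symmetric noise, of the obstruction found in \cite{CCNT,ACHLZ}.

\begin{lemma}[Symmetric or Known Noise]\label{lem:sparse}
Let $K$ be the set of $s$-sparse vectors, $w=\lfloor n/s\rfloor$, and $1\le N\le\log_2(w/2)$. Then
\[
\Msym\wedge\Mkn\ge\sigma^2s\,(w/2)^{1/N}/32 .
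\]
\end{lemma}

For $s=1$ we have $h\asymp\log n$ at every scale, so $\delta^{*2}\asymp\sigma^2\log n/N$. The ratio of the risk to $\delta^{*2}$ thus diverges when $N=o(\log n)$, or equivalently when $N=o(h(\sigma))$.

\begin{remark}\label{rem:tests}
Under the symmetric noise used in this lemma, any test between two suitable means at distance $t\ge\sigma$ has total error at least $(\sigma^2/8t^2)^N$. A Gaussian-type bound $\exp(-CN\delta^2/\sigma^2)$, as in \cite[Theorem 6.1]{PPN}, can therefore hold only for $\delta\lesssim\sigma$. This is why a union bound over pairwise tests does not yield $\delta^*$ when $\delta^*\gg\sigma$.
\end{remark}

\begin{lemma}[General Noise]\label{lem:RM}
For each $\gamma\in(0,1)$ there is $\gamma'>0$ with the following property. For infinitely many $n$ there are a compact star-shaped $K\subset\R^n$ and a sample size $N\ge n^{1-\gamma}$ such that $\M\ge n^{\gamma'}\delta^{*2}$.
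\end{lemma}

So a polylogarithmic sample size is impossible without some information about the noise beyond its covariance.

\section{Framework of Block Algorithm for Upper Bound}\label{sec:frame}

In this section the data are clean, have symmetric noise, and arrive in blocks of $m$ points. Given a center $z$ near $\mu$, we look for a low-dimensional subspace that contains a constant share of $\mu-z$. A sample mean within that subspace then gives a better center.

To find the subspace, we use a map $\Phi$ whose output correlates weakly with the candidates favored by earlier blocks. On average over the blocks, this forces $\Phi$ to be almost flat in the direction $\mu-z$. At the same time, the Jacobian of $\Phi$ is close to the identity in most directions. The few directions in which it is not span the subspace we want.

\subsection{Clipping Map Construction and Properties}

\begin{lemma}[Clipping Map]\label{lem:clip}
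Let $\rho$ be a density matrix, $\pi$ a finitely supported probability measure on $B(0,1)$, $\beta>0$ and $\theta\in(0,1/2]$. There are a smooth odd map $\Phi:\R^n\to\R^n$ with Jacobian $J$, and a matrix $\tilde\rho\succeq0$ with $\tr\tilde\rho\le2$ and $\|\tilde\rho\|_{\op}=\|\rho\|_{\op}$, such that for all $x,x'$:
\begin{enumerate}
\item[(i)] $\|J(x)\|_{\op}\le1$ and $\|J(x)-J(x')\|_{\op}\le\|x-x'\|$;
\item[(ii)] $\int\cosh(\beta\ip{\Phi(x)}{t})\,d\pi(t)\le\theta^{-2R}e^{\beta^2/2}$;
\item[(iii)] $\tr\big(\rho(I-J(x))\big)\le8\theta+\sqrt{2x^\top\tilde\rho x}$.
\end{enumerate}
\end{lemma}

The map is a Gaussian smoothing of $R$ successive convex projections. They bring in the eigenvectors of $\rho$ in dyadic groups, starting from the smallest eigenvalues. This order is what gives (iii) for an arbitrary $\rho$ while keeping the Lipschitz constant equal to one.

\subsection{Signed Averages}

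We need to evaluate $J$ along a whole segment in the unknown direction $\mu-z$. Symmetry makes this possible.

\begin{lemma}\label{lem:signs}
There are weights $a_1,\dots,a_m>0$ with $\sum a_i\le1$ and $\sum a_i^2\le2/m$, and Borel functions $\chi_i:[-1,1]\to\{-1,1\}$, such that $|\sum_ia_i\chi_i(\lambda)-\lambda|\le2^{-m/2}$ for all $\lambda\in[-1,1]$.
\end{lemma}

The average $\sum_ia_i\chi_i(\lambda)(\tilde X_i-z)$ thus has mean almost $\lambda(\mu-z)$, and the law of its noise does not depend on $\lambda$.

\subsection{The Algorithm}

For $1\le k\le n$ and a symmetric matrix $\Lambda$, let $\rho_\Lambda$ be the maximizer in
\begin{equation}\label{eq:Psi}
\Psi(\Lambda)=\max\{\tr(\rho\Lambda)+S(\rho):\ 0\preceq\rho\preceq I/k,\ \tr\rho=1\}.
\end{equation}

\begin{algo}[One Stage]\label{alg:stage}
The input is a center $z$, a radius $r$, a parameter $\theta$, and $b+1$ blocks. Set
\[
\kappa=\frac{\theta r\sqrt m}{\sigma},\qquad\beta=\frac{\kappa}{20},\qquad
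\omega=\frac12\log\frac1\theta,\qquad k=\Big\lfloor\frac{mr^2}{50\sigma^2}\Big\rfloor .
\]
\begin{enumerate}
\item Let $\mathcal T=\{\proj_{B(0,1)}((\nu-z)/r):\nu\in T_{r/100}\cap B(z,2r)\}$, or $\mathcal T=\{0\}$ if this set is empty. Let $\pi$ be uniform on $\mathcal T$, and let $\Lambda=0$.
\item Repeat the following $b$ times. Take $\Phi$ and $J$ from Lemma \ref{lem:clip} for $(\rho_\Lambda,\pi,\beta,\theta)$. Read a block $x_1,\dots,x_m$ and compute
\[
Y(\lambda)=\frac\kappa r\sum_{i=1}^ma_i\chi_i(\lambda)(x_i-z),\qquad y=\Phi(Y(1)),
\]
\[
\bar J=\frac12\int_{-1}^1J(Y(\lambda))\,d\lambda,\qquad H=\frac{2I-\bar J-\bar J^\top}{4}.
\]
Multiply $\pi(t)$ by $\cosh(\beta\ip yt)$ and renormalize. Replace $\Lambda$ by $\Lambda+\omega H$.
\item Let $V$ be the span of $k$ leading eigenvectors of $\Lambda$. Read the last block, with mean $\bar x$, and return $z+\proj_V(\bar x-z)$.
\end{enumerate}
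\end{algo}

\begin{algo}[Block Algorithm]\label{alg:full}
The parameters are $\delta\ge\sigma$ and $b_*>0$. With $C_0=e^{86}$, set
\[
r_j=(5/4)^jC_0\delta,\qquad\theta_j=e^{-80}(4/5)^{j/2},\qquad
b_j=\Big\lceil(4/5)^jb_*+\frac{80\log n}{\log(1/\theta_j)}\Big\rceil .
\]
Let $j_*\ge0$ be the least integer with $r_{j_*}^2\ge2n\sigma^2/m$. Let $z$ be the mean of the first block. For $j=j_*,\dots,1$, replace $z$ by the output of Algorithm \ref{alg:stage} with $(r,\theta,b)=(r_j,\theta_j,b_j)$, run on new blocks. Return $z$.
\end{algo}

\begin{theorem}[Block Algorithm Guarantee]\label{thm:block}
Suppose $h(\delta)\le mb_*\delta^2/\sigma^2$. Algorithm \ref{alg:full} reads $\bar b\le4b_*+CR\log(R+1)$ blocks, where $C$ is absolute. For each $\mu\in K$ there is a Borel rule that labels a block good or bad, using only $\mu$, that block and the earlier blocks, such that:
\begin{enumerate}
\item[(a)] After any sequence of good blocks, and for any $\xi\in\Xi^{\rm sym}_{\sigma^2}$, a block of $m$ independent copies of $\mu+\xi$ is good with probability at least $p_0=1/200$.
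\item[(b)] If all $\bar b$ blocks are good, the output is within $C_0\delta$ of $\mu$.
\end{enumerate}
\end{theorem}

The labels are not observable, and Section \ref{sec:sym} deals with this by searching over subsequences. It will matter there that the labels do not depend on the noise law, so the law in (a) may change from block to block.

\section{Minimax Rate for General Distribution Case}\label{sec:general}

We first record what pairwise tests give without condition \eqref{eq:old}.

\begin{theorem}[Tournament Upper Bound]\label{thm:tour}
Let $\varepsilon\le1/4$ and $N\ge1600$. If $\eta>0$ satisfies
\begin{equation}\label{eq:eta}
N\log(1+\eta^2/\sigma^2)\ge1600\,(1\vee h(\eta)),
\end{equation}
then $\M\lesssim\max(\eta^2,\varepsilon\sigma^2)$ and $\Msym\lesssim\max(\eta^2,\varepsilon^2\sigma^2)$.
\end{theorem}

\begin{theorem}[General Heavy-Tailed Minimax Rate]\label{thm:general}
Let $\varepsilon\le1/4$ and $A\ge1$. Suppose that $N\ge\max\{1600,h(\sigma)/A\}$ or that $d\le A\sigma$. Then all the rates in \eqref{eq:rates} hold, with constants depending on $A$.
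\end{theorem}

By Lemma \ref{lem:sparse}, the dependence on $A$ cannot be removed.

\section{Minimax Rate for Symmetric or Known Distribution Case}\label{sec:sym}

In this section $C_\alpha,\gamma_\alpha,\varepsilon_\alpha$ denote positive constants that depend only on $\alpha\in(0,1]$.

\subsection{Probabilistic Error Control}

We run Algorithm \ref{alg:full} on all subsequences of several random reorderings of half of the sample. The other half selects among the outputs. There are only $e^{O(N)}$ outputs, so pairwise tests suffice for this selection.

\begin{theorem}[Clean Data Tail Probability]\label{thm:conf}
Let $N\ge C_\alpha N_0(n)$. There is a randomized estimator such that, for all $\mu\in K$ and all $\xi\in\Xi_{\sigma^2}$ with $\TV(\xi,-\xi)\le1-\alpha$,
\[
\PP\big(\|\hat\mu(\tilde X)-\mu\|>C_\alpha(\delta^*+\sigma)\big)\le e^{-\gamma_\alpha N}.
\]
\end{theorem}

Independence of the blocks alone would give an exponent of order $N/m$. We need order $N$ to withstand a constant fraction of adaptive corruptions.

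\subsection{Upper Bound and Minimax Rate}

\begin{theorem}[Heavy-Tailed Upper Bound]\label{thm:upper}
If $N\ge C_\alpha N_0(n)$ and $\varepsilon\le\varepsilon_\alpha$, then $\M_\alpha\le C_\alpha(\delta^{*2}+\sigma^2)$.
\end{theorem}

This bound is sharp when $\delta^*\gtrsim\sigma$, and Theorem \ref{thm:tour} covers the remaining range. Together they give our main result.

\begin{theorem}[Minimax Rate with Polylogarithmic Sample Size]\label{thm:main}
There are absolute constants $C,\varepsilon_0>0$ such that the following holds for every star-shaped $K\subseteq\R^n$, bounded or not. If $\varepsilon\le\varepsilon_0$ and $N\ge CN_0(n)$, where $N_0(n)\asymp\log^2(3n)\log\log(3n)$, then
\[
\Msym\asymp\Mkn\asymp\max(\delta^{*2},\varepsilon^2\sigma^2)\wedge d^2 .
\]
Moreover, if $\alpha\in(0,1/2]$, $\varepsilon\le\varepsilon_\alpha$ and $N\ge C_\alpha N_0(n)$, then, with constants depending on $\alpha$,
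\[
\M_\alpha\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2 .
\]
\end{theorem}

\begin{remark}
Consider the sample size beyond which \eqref{eq:rates} holds for all star-shaped subsets of $\R^n$. For symmetric or known noise, its order lies between $\log n$ and $\log^2n\log\log n$. For general noise it is $n^{1-o(1)}$, by Lemma \ref{lem:RM} and Theorem \ref{thm:general}. Symmetry therefore lowers the required sample size exponentially, in addition to improving $\varepsilon$ to $\varepsilon^2$.
\end{remark}

\section{Examples}\label{sec:ex}

Here $\sigma=1$ and $\varepsilon$ is below an absolute constant.

\subsection{Sparse Vector Constraint}

For $s$-sparse vectors with $s\le n/8$, one has $h\asymp s\log(en/s)$ at all scales \cite[Lemma 5.14]{PrN}. Hence
\[
\Msym\asymp\max\Big(\frac{s\log(en/s)}{N},\varepsilon^2\Big)\qquad\text{once}\quad N\gtrsim\min\{s\log(en/s),N_0(n)\}.
\]
Lemma \ref{lem:sparse} also accounts for the discrepancy with \cite{CCNT} that is raised in \cite{PPN}. The risk is at least of order $s(n/s)^{1/N}$ for small $N$. This is of order $n$ at $N=1$, and it exceeds the Gaussian rate until $N$ reaches order $\log(n/s)$.

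\subsection{Low-Rank Matrix Constraint}

Let $K$ consist of the $q\times q$ matrices of rank at most $s\le q$, with the Frobenius norm. Then $h\asymp sq$. Indeed, $K$ contains a subspace of dimension $sq$, and differences have rank at most $2s$, so the covering bound of \cite[Lemma 3.1]{CP} applies. We obtain $\Msym\asymp\max(sq/N,\varepsilon^2)$ once $N\gtrsim N_0(q^2)$, whereas \eqref{eq:old} asks for $N\gtrsim sq$.

\subsection{\texorpdfstring{$\ell_1$}{l1} Ball Constraint}

For the unit $\ell_1$ ball, \eqref{eq:old} asks for $N\gtrsim n$. Since $d=2$, Theorem \ref{thm:general} applies at every sample size and for general noise. With the value of $\delta^*$ from \cite[Section 2.1]{PeN},
\[
\M\asymp\max\bigg(\sqrt{\frac{\log(en/\sqrt N)}{N}},\ \varepsilon\bigg)\wedge1\qquad\text{for all }1\le N\le n^2 .
\]

\section{Discussion}\label{sec:disc}

Under symmetric or known noise, a covariance bound and polylogarithmically many observations give the Gaussian minimax rate on every star-shaped set. Several questions remain. We have not closed the gap between $\log n$ and $\log^2n\log\log n$. In our proof, one logarithm comes from the block length and one from the matrix weights, and the factor $\log\log n$ comes from summing over stages. For general noise with $h(\sigma)\gg N$, we show that \eqref{eq:rates} can fail but do not determine the rate. Finally, the results are information-theoretic. The estimator takes exponential time, it uses $\sigma$ and $\varepsilon$, and we have made no attempt to optimize its very large constants.

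\appendix

\section{Proof for Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
\emph{Entropy term.} The law $\mathcal N(0,\sigma^2I)$ belongs to every class considered. For this noise, Fano's inequality gives risk at least $\delta^2/(8c^2)$ whenever $h(\delta)>4\max\{N\delta^2/(2\sigma^2),\log2\}$ \cite[Lemma 2.1]{PrN}. Monotonicity of $h$ gives $h(\delta^*/2)\ge N\delta^{*2}/\sigma^2$. If $N\delta^{*2}/\sigma^2>4\log2$, we may therefore take $\delta=\delta^*/2$. Otherwise $\delta^{*2}\lesssim\sigma^2/N$, and Le Cam's method with two points at distance $(\sigma/\sqrt N)\wedge(d/3)$ gives risk $\gtrsim\delta^{*2}\wedge d^2$.

\emph{Contamination term.} Let $\varepsilon>0$. Suppose $P_0,P_1$ are admissible laws with means $\nu,\nu+\Delta\in K$ and $\TV(P_0,P_1)\le\varepsilon/2$. By Markov's inequality, optimally coupled samples differ in at most $\varepsilon N$ places with probability at least $1/2$. On that event the adversary can turn one sample into the other. Le Cam's method then gives risk $\gtrsim\|\Delta\|^2$.

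For $\Msym$ and $\Mkn$, take Gaussians with covariance $\sigma^2I$ and $\|\Delta\|=\varepsilon\sigma\wedge(d/3)$. For $\M_\alpha$, take $\|\Delta\|=(\sqrt\varepsilon\sigma/4)\wedge(d/3)$ and $P_0=\mathcal N(\nu,\sigma^2I/2)$. Let $P_1$ be $(1-\varepsilon/2)P_0$ plus an atom of mass $\varepsilon/2$ at $\nu+2\Delta/\varepsilon$. Its mean is $\nu+\Delta$, and its covariance is at most $(\sigma^2/2+2\|\Delta\|^2/\varepsilon)I\preceq\sigma^2I$. By Pinsker's inequality, $P_0$ is within total variation $1/5$ of its reflection about $\nu+\Delta$. Hence $P_1$ and its reflection have overlap at least $\frac78\cdot\frac45>\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Put $p=(2/w)^{1/N}\le1/2$ and $t^2=\sigma^2/(8p)$. Let the coordinates of $\xi$ be independent, with $\PP(\xi_j=lt)\propto p^{|l|}$ for $l\in\mathbb Z$. Their variance is $2pt^2/(1-p)^2\le\sigma^2$. Shifting one coordinate by $t$ changes each point mass by a factor in $[p,1/p]$. This fact, for arbitrary $p\le1/2$, also gives the testing bound in Remark \ref{rem:tests}.

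Form $s$ disjoint groups of $w$ coordinates. Independently in each group, set one uniformly chosen coordinate of $\mu$ to $t$, and set all other coordinates to zero. Within a group, each of the $w$ possible data laws is at most $p^{-N}=w/2$ times the law under mean zero. So the chosen coordinate is identified with probability at most $1/2$. The $w$ means are $\sqrt2t$ apart, so rounding to the nearest one shows that each group contributes at least $t^2/4$ to the Bayes risk.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:RM}]
We use the restriction of polynomials to random lines, as in the local decoding of Reed--Muller codes \cite{BF}. Choose an integer $a\ge2$ and $\upsilon\in(0,1)$ with $(1-\upsilon)(a-1)>(1-\gamma)(a+1)$. Constants in this proof may depend on $a$. Let $q$ be a large prime, $D=\lfloor q^{1-\upsilon}\rfloor$, $k=\binom{D+a}{a}$ and $n=q^{a+1}$. Index the standard basis of $\R^n$ by $\mathbb F_q^a\times\mathbb F_q$. For each of the $q^k$ polynomials $f$ on $\mathbb F_q^a$ of degree at most $D$, put
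\[
\mu_f=\sigma q^{(1-a)/2}\sum_{x\in\mathbb F_q^a}e_{(x,f(x))},\qquad
X_f=\sigma q^{(a-1)/2}\sum_{t\in\mathbb F_q}e_{(U+tW,\,f(U+tW))},
\]
where $U,W$ are independent and uniform on $\mathbb F_q^a$. The points $U+tW$ are uniform and pairwise independent. Hence $\E X_f=\mu_f$ and
\[
\operatorname{Var}\ip{X_f}{v}\le\sigma^2q^{a-1}\cdot q\cdot q^{-a}\|v\|^2=\sigma^2\|v\|^2 .
\]
Distinct polynomials agree on at most a fraction $D/q\le1/2$ of the points, so $\|\mu_f-\mu_g\|^2\ge\sigma^2q$.

Let $K=\bigcup_f[0,\mu_f]$ and $N=\lfloor(k-1)/(D+1)\rfloor\asymp D^{a-1}$. Then $N\ge n^{1-\gamma}$ for large $q$. On a line, $f$ is a univariate polynomial of degree at most $D$. Given the $N$ lines, the data therefore take at most $q^{(D+1)N}\le q^{k-1}$ values. A uniform $f$ is thus identified with probability at most $1/q$, and $\M\ge\sigma^2q/8$.

Each of the $q^k$ segments contributes at most $2c+1$ points to a local packing. So $h\le k\log q+\log(2c+1)$ and $\delta^{*2}\lesssim\sigma^2D\log q$. It follows that $\M/\delta^{*2}\gtrsim q^\upsilon/\log q$.
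\end{proof}

\section{Proof for the Block Algorithm}

\subsection*{Proof of Lemma \ref{lem:clip}}

\paragraph{Layers.} Let $\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of $\rho$. For $0\le j\le R$, let $\Pi_j$ project onto the first $n_j=(2^j-1)\wedge n$ eigenvectors, and put $\Pi_j^\perp=I-\Pi_j$. Thus $\Pi_0=0$ and $\Pi_R=I$. Define
\[
\tilde\rho=\sum_{j=1}^R\rho_{2^{j-1}}(\Pi_j-\Pi_{j-1})=\sum_{j=1}^Rw_j\Pi_j ,
\]
where the $w_j$ are nonnegative because the eigenvalues decrease. Then $\rho\preceq\tilde\rho$ and $\|\tilde\rho\|_{\op}=\rho_1$. For $j\ge2$ we have $2^{j-1}\rho_{2^{j-1}}\le2\sum_{2^{j-2}<i\le2^{j-1}}\rho_i$. Hence $\sum_jw_jn_j=\tr\tilde\rho\le2$.

\paragraph{Construction.} Put
\[
F_j(y)=\int\cosh(\beta\ip yt)\,e^{-\beta^2\|\Pi_j^\perp t\|^2/2}\,d\pi(t),\qquad
\mathcal A_j=\{y:\ \Pi_jy=0,\ F_j(y)\le\theta^{-2(R-j)}\}.
\]
These sets are closed, convex and symmetric, and $\{0\}=\mathcal A_R\subseteq\dots\subseteq\mathcal A_0$. With $G\sim\mathcal N(0,I)$, define
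\[
\phi_R(x)=0,\qquad\phi_{j-1}(x)=\proj_{\mathcal A_{j-1}}\big(\phi_j(x)+(\Pi_j-\Pi_{j-1})x\big),\qquad\Phi(x)=\E\phi_0(x+G).
\]
Each $\phi_j$ is odd and depends only on $\Pi_j^\perp x$. Since the sets are nested, $\phi_0(\Pi_j^\perp x)=\phi_j(x)$. The two summands in the recursion lie in orthogonal subspaces, and projections are nonexpansive, so
\[
\|\phi_{j-1}(x)-\phi_{j-1}(x')\|^2\le\|\phi_j(x)-\phi_j(x')\|^2+\|(\Pi_j-\Pi_{j-1})(x-x')\|^2 .
\]
Thus $\phi_0$ is $1$-Lipschitz. Comparing $x$ with $\Pi_j^\perp x$ gives
\begin{equation}\label{eq:layer}
\|\Pi_j\phi_0(x)\|\le\|\Pi_jx\| .
\end{equation}

\paragraph{Properties (i) and (ii).} The map $\Phi$ is smooth, odd and $1$-Lipschitz, and $J(x)=\E[\phi_0(x+G)G^\top]$. For unit vectors $v,v'$,
\[
|v^\top(J(x)-J(x'))v'|\le\|x-x'\|\,\E|\ip G{v'}|\le\|x-x'\| .
\]
This proves (i). By convexity $\Phi(x)\in\mathcal A_0$, which gives (ii) because $\|t\|\le1$.

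\paragraph{Property (iii).} Fix $j\ge1$. Let $Z=\Pi_j^\perp x+G$ and $y=\phi_j(Z)$. Then $y\in\mathcal A_j$, and $y$ is independent of $\Pi_jG$. For $i<j$, the Gaussian moment generating function gives
\[
\E\big[F_i(y+(\Pi_j-\Pi_i)G)\mid y\big]=F_j(y)\le\theta^{-2(R-j)} .
\]
Let $\mathcal E$ be the event that $y+(\Pi_j-\Pi_i)G\notin\mathcal A_i$ for some $i<j$. By Markov's inequality, $\PP(\mathcal E)\le\sum_{i<j}\theta^{2(j-i)}\le4\theta^2/3$. Outside $\mathcal E$, none of the last $j$ projections moves its argument, so $\Pi_j\phi_0(Z)=\Pi_jG$. On $\mathcal E$ we use \eqref{eq:layer}. Since $\E\|\Pi_jG\|^4\le3n_j^2$, we obtain
\[
\E\ip{\Pi_jG}{G-\phi_0(Z)}\le2\,\E\big[\|\Pi_jG\|^2\mathbf 1_{\mathcal E}\big]\le4\theta n_j .
\]
Also $\|\phi_0(x+G)-\phi_0(Z)\|\le\|\Pi_jx\|$. Therefore
\[
\tr\big(\Pi_j(I-J(x))\big)=\E\ip{\Pi_jG}{G-\phi_0(x+G)}\le4\theta n_j+\sqrt{n_j}\,\|\Pi_jx\| .
\]
Multiply by $w_j$, sum over $j$, and apply Cauchy--Schwarz. This gives $\tr(\tilde\rho(I-J(x)))\le8\theta+\sqrt{2x^\top\tilde\rho x}$. By (i), the symmetric part of $I-J(x)$ is positive semidefinite. Since $\rho\preceq\tilde\rho$, (iii) follows. \qed

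\subsection*{Proof of Lemma \ref{lem:signs}}

Put $p=m/2$. For $1\le i\le p$, let $a_i=1/(p+1)$ and $a_{p+i}=2^{-i}/(p+1)$. Then $\sum a_i\le1$ and $\sum a_i^2\le1/(p+1)$. Let $v_i=a_m+\sum_{j>i}a_j$, so that $v_0=1$, $v_{i-1}=v_i+a_i$ and $a_i\le v_i$. Choose $\chi_i(\lambda)$ to be the sign of the remainder $\lambda-\sum_{j<i}a_j\chi_j(\lambda)$, with sign $+1$ at zero. If this remainder has absolute value at most $v_{i-1}$, the next one has absolute value at most $\max(a_i,v_i)=v_i$. The last remainder is thus at most $v_m=a_m\le2^{-p}$ in absolute value. \qed

\subsection*{Proof of Theorem \ref{thm:block}}

We first prove the potential inequality for capped matrix weights \cite{WK}. We then analyze one stage, and finally chain the stages.

\begin{lemma}\label{lem:mmw}
The function \eqref{eq:Psi} satisfies $\Psi(0)=\log n$ and $\Psi(\Lambda)\ge\lambda_k(\Lambda)$, where $\lambda_k$ is the $k$th largest eigenvalue. If $0\preceq H\preceq I$ and $\omega>0$, then
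\[
\Psi(\Lambda+\omega H)\le\Psi(\Lambda)+\log\big(1+e^\omega\tr(\rho_\Lambda H)\big).
\]
\end{lemma}

\begin{proof}
For the first two claims, take $\rho=I/n$ and the normalized projection onto $k$ leading eigenvectors, respectively. The maximizer $\rho_\Lambda$ is positive definite, because at a singular matrix the entropy has infinite derivative in the direction of $I/n$. First-order optimality gives $\tr((\rho-\rho_\Lambda)(\Lambda-\log\rho_\Lambda))\le0$ for all feasible $\rho$. Equivalently, $\tr(\rho\Lambda)\le\Psi(\Lambda)+\tr(\rho\log\rho_\Lambda)$. The Gibbs variational principle and the Golden--Thompson inequality now yield
\[
\Psi(\Lambda+\omega H)-\Psi(\Lambda)\le\log\tr\exp(\log\rho_\Lambda+\omega H)\le\log\tr(\rho_\Lambda e^{\omega H}).
\]
Finally, $e^{\omega H}\preceq I+e^\omega H$.
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
Let $\mu\in K\cap B(z,r)$, $100\sigma^2\le r^2\le4n\sigma^2/m$ and $\theta\le e^{-80}$. Suppose
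\begin{equation}\label{eq:stage}
\kappa^2\ge800\Big(\frac{h(r)}b+3R\log\frac1\theta\Big),\qquad\omega b\ge40\log n .
\end{equation}
The blocks of Algorithm \ref{alg:stage} can be labeled so that Theorem \ref{thm:block}(a) holds, and so that the output is within $4r/5$ of $\mu$ when all blocks are good.
\end{lemma}

\begin{proof}
The assumptions give $1\le k\le n$, $\kappa^2\le100\theta^2k$ and $\kappa^2\le n$. In particular, $(1+\kappa)2^{-m/2}\le0.01$.

Let $u=(\mu-z)/r$, so $\|u\|\le1$. Some point of $T_{r/100}$ is within $r/100$ of $\mu$, so we can fix $t^*\in\mathcal T$ with $\|t^*-u\|\le0.01$. The points that define $\mathcal T$ lie in $B(\mu,3r)$, so $\log|\mathcal T|\le h(3r)\le h(r)$.

Call a block in Step 2 good if
\begin{equation}\label{eq:good}
u^\top\bar Ju\le|\ip y{t^*}|/\kappa+0.05\qquad\text{and}\qquad\tr(\rho_\Lambda H)\le\sqrt\theta ,
\end{equation}
where $\Lambda$ is taken before the update. Call the block in Step 3 good if $\|\proj_V(\bar x-\mu)\|^2\le0.04r^2$.

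\paragraph{Probability of a good block.} Fix the earlier blocks. In Step 3 we have $\E\|\proj_V(\bar x-\mu)\|^2\le k\sigma^2/m\le0.02r^2$, so the block is good with probability at least $1/2$.

In Step 2, let $\zeta=(\kappa/r)\sum_ia_i\xi_i$ and $\tilde\lambda=\sum_ia_i\chi_i(\lambda)$. The vector $\zeta$ is symmetric with covariance $\preceq2\theta^2I$. By symmetry of the $\xi_i$, for each $\lambda$,
\begin{equation}\label{eq:law}
Y(\lambda)\overset{d}{=}\tilde\lambda\kappa u+\zeta,\qquad|\tilde\lambda|\le1,\qquad|\tilde\lambda-\lambda|\le2^{-m/2}.
\end{equation}
Put $A_\pm=\ip{\Phi(\zeta\pm\kappa u)}{t^*}$. By the fundamental theorem of calculus,
\[
\frac12\int_{-1}^1\ip{t^*}{J(\zeta+\lambda\kappa u)u}\,d\lambda=\frac{A_+-A_-}{2\kappa}.
\]
The left side is at most one. Hence both sides are at most $\frac12\sum_\pm\min(2,|A_\pm|/\kappa)$. Since $\Phi$ is odd and $\zeta$ is symmetric, $|A_+|$ and $|A_-|$ have the same law. Take expectations, and use \eqref{eq:law} together with the Lipschitz bounds on $J$ and $\Phi$. This gives
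\[
\E\ip{t^*}{\bar Ju}\le\E\min\big(2,|\ip y{t^*}|/\kappa\big)+(1+\kappa)2^{-m/2}.
\]
So the variable $W=u^\top\bar Ju-\min(2,|\ip y{t^*}|/\kappa)$ satisfies $W\ge-3$ and $\E W\le0.02$. Markov's inequality gives $\PP(W\ge0.05)\le3.02/3.05$. The first condition in \eqref{eq:good} therefore holds with probability at least $0.009$.

For the second condition, $\|\tilde\rho\|_{\op}\le1/k$ and \eqref{eq:law} give
\[
\E\,Y(\lambda)^\top\tilde\rho\,Y(\lambda)\le\kappa^2/k+4\theta^2\le104\theta^2 .
\]
By Lemma \ref{lem:clip}(iii), $\E\tr(\rho_\Lambda H)\le\frac12(8+\sqrt{208})\theta\le12\theta$. By Lemma \ref{lem:clip}(i), $0\preceq H\preceq I$. So the second condition fails with probability at most $12\sqrt\theta$, and the block is good with probability at least $1/200$.

\paragraph{Output when all blocks are good.} Index the blocks of Step 2 by $l\in[b]$. By Lemma \ref{lem:clip}(ii), every normalizing constant in the update of $\pi$ is at most $\theta^{-2R}e^{\beta^2/2}$. The final weight of $t^*$ is at most one, and $\cosh x\ge e^{|x|}/2$. Therefore
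\[
\beta\sum_l|\ip{y_l}{t^*}|\le h(r)+b\Big(3R\log\frac1\theta+\frac{\beta^2}2\Big).
\]
Dividing by $b\beta\kappa$ and using \eqref{eq:stage}, we get $(b\kappa)^{-1}\sum_l|\ip{y_l}{t^*}|\le\frac1{40}+\frac1{40}$. By \eqref{eq:good}, $b^{-1}\sum_lu^\top\bar J_lu\le0.1$. Thus $\bar H=b^{-1}\sum_lH_l$ satisfies
\begin{equation}\label{eq:flat}
u^\top\bar Hu\ge\|u\|^2/2-0.05 .
\end{equation}

On the other hand, $e^\omega\sqrt\theta=1$, so by Lemma \ref{lem:mmw} each good block increases $\Psi$ by at most one. The final value of $\Lambda$ is $\omega b\bar H$, and $\omega\ge40$. Hence
\[
\lambda_k(\bar H)\le\frac{\log n+b}{\omega b}\le0.05 .
\]
Since $\bar H\preceq I$, it follows that $u^\top\bar Hu\le\|\proj_Vu\|^2+0.05$. Together with \eqref{eq:flat}, this gives
\[
\|u-\proj_Vu\|^2\le\|u\|^2/2+0.1\le0.6 .
\]
The squared error of the output is $r^2\|u-\proj_Vu\|^2+\|\proj_V(\bar x-\mu)\|^2\le0.64r^2$.
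\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Call the first block good if its mean is within $r_{j_*}$ of $\mu$. By Markov's inequality this has probability at least $1/2$.

Let $1\le j\le j_*$. Minimality of $j_*$ gives $r_j^2\le4n\sigma^2/m$, and clearly $r_j\ge10\sigma$. The second condition in \eqref{eq:stage} holds by the choice of $b_j$. For the first, put $E_j=(5/4)^jm\delta^2/\sigma^2$. Then
\[
\kappa_j^2=e^{12}E_j,\qquad h(r_j)/b_j\le E_j,\qquad3R\log(1/\theta_j)\le240R(5/4)^j\le120E_j,
\]
and $e^{12}>800\cdot121$. So Lemma \ref{lem:stage} applies, and a stage of good blocks takes a center within $r_j$ of $\mu$ to one within $r_{j-1}$. This proves (a) and (b).

Finally, $j_*\lesssim R$ and $\log(1/\theta_j)\gtrsim j$. Hence
\[
\bar b=1+\sum_{j=1}^{j_*}(b_j+1)\le4b_*+CR\log(R+1).\qedhere
\]
\end{proof}

\section{Proof for General Distribution Case}

\subsection*{Proof of Theorem \ref{thm:tour}}

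Increasing $\eta$ preserves \eqref{eq:eta}. We may therefore assume $\eta^2\ge\varepsilon\sigma^2$ in the general case and $\eta\ge\varepsilon\sigma$ in the symmetric case. Put $x=\eta^2/\sigma^2$. The assumptions give $N(x\wedge1)\ge1600$.

\paragraph{Pairwise tests.} Let $t=\|\nu-\nu'\|\ge512\eta$ and $\tau=t/32$. We define a relation ``$\nu$ beats $\nu'$'', which holds in at most one direction, such that
\begin{equation}\label{eq:test}
\PP(\nu\text{ does not beat }\nu')\le(1+\tau^2/\sigma^2)^{-N/400}\qquad\text{if }\|\mu-\nu\|\le t/4 .
\end{equation}
Let $U_i=\ip{X_i-(\nu+\nu')/2}{\nu'-\nu}/t$. When $\|\mu-\nu\|\le t/4$, its clean version has variance at most $\sigma^2$ and mean $-a$ for some $a\in[8\tau,24\tau]$.

In the general case, form $q=\lfloor N/\ell\rfloor$ groups of size $\ell=\lceil\sigma^2/\tau^2\rceil$. Say that $\nu$ beats $\nu'$ if more than half of the group means of the $U_i$ are negative. If $\tau\ge\sigma$ then $q=N$, and otherwise $q\ge N\tau^2/(4\sigma^2)\ge64\varepsilon N$. In both cases at most $q/4$ groups are corrupted. Failure thus requires at least $q/4$ of the clean group means to be nonnegative. By Chebyshev's inequality and a union bound, this has probability at most
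\[
2^q\Big(\frac{\sigma^2}{64\ell\tau^2}\Big)^{q/4}=\Big(\frac{\sigma^2}{4\ell\tau^2}\Big)^{q/4}.
\]
For $\tau\ge\sigma$ this equals $(4\tau^2/\sigma^2)^{-N/4}$. For $\tau<\sigma$ it is at most $\exp(-N\tau^2/(16\sigma^2))$. Both bounds imply \eqref{eq:test}.

In the symmetric case, use the same test when $\tau\ge\sigma$. When $\tau<\sigma$, let $\psi$ clip its argument to $[-26\sigma,26\sigma]$, and say that $\nu$ beats $\nu'$ if $\sum_i\psi(U_i)<0$. Write the clean variable as $Z-a$, with $Z$ symmetric. Then
\[
\E\psi(Z-a)=-\tfrac12\E[\psi(Z+a)-\psi(Z-a)]\le-a\,\PP(|Z|\le2\sigma)\le-6\tau .
\]
Corruption changes the average of the $\psi(U_i)$ by at most $52\varepsilon\sigma\le4\tau$. Hoeffding's inequality bounds the failure probability by $\exp(-N\tau^2/(338\sigma^2))$, which again implies \eqref{eq:test}.

\paragraph{Estimator.} For $i\ge0$ put $\eta_i=2^i\eta$. Call $\nu\in T_{\eta_i}$ a level-$i$ winner if it beats every $\nu'\in T_{\eta_i}$ with $512\eta_i\le\|\nu-\nu'\|\le2048\eta_i$. Let $W_j$ be the closed set of points that lie within $\eta_i$ of a level-$i$ winner for every $i\ge j$. These sets increase with $j$.

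The diameter of $W_j$ is at most $514\eta_j$. Otherwise two of its points would be at a distance in $[514\eta_i,1028\eta_i)$ for some $i\ge j$, and the corresponding level-$i$ winners would beat each other. Let $\hat\mu$ be the lexicographically smallest point of the first nonempty $W_j$, or $0$ if there is none. Then $\mu\in W_j$ implies $\|\hat\mu-\mu\|\le514\eta_j$.

A point of $T_{\eta_i}$ nearest to $\mu$ has at most $e^{h(\eta)}$ opponents. By \eqref{eq:test} and \eqref{eq:eta}, it fails to be a winner with probability at most
\[
e^{h(\eta)}(1+4^ix)^{-N/400}\le(1+4^ix)^{-N/800}\le16^{-i}.
\]
The last step uses $1+4^ix\ge(1+4^i)^{x\wedge1}$. Thus $\PP(\mu\notin W_j)\le2\cdot16^{-j}$. Summing over $j$ gives $\E\|\hat\mu-\mu\|^2\lesssim\eta^2$. \qed

\subsection*{Proof of Theorem \ref{thm:general}}

Lemma \ref{lem:lower} gives the lower bounds. A constant estimator in $K$ has risk at most $d^2$. By Lemma \ref{lem:basic}, it is enough to prove the upper bounds with $\delta_1$ in place of $\delta^*$.

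Suppose $60\delta_1\le\sigma$. Then $N\ge3600$. Since $\log(1+x)\ge x/2$ on $[0,1]$, Lemma \ref{lem:basic} shows that $\eta=60\delta_1$ satisfies \eqref{eq:eta}. So, with no further assumption on $N$ or $K$,
\begin{equation}\label{eq:small}
60\delta_1\le\sigma\quad\Longrightarrow\quad\M\lesssim\max(\delta_1^2,\varepsilon\sigma^2),\quad\Msym\lesssim\max(\delta_1^2,\varepsilon^2\sigma^2).
\end{equation}
Now suppose $60\delta_1>\sigma$. If $d\le A\sigma$, the bound $d^2\le(60A\delta_1)^2$ suffices. Otherwise $N\ge1600$ and $h(\sigma)\le AN$. Then $\eta=e^{800A}\sigma$ satisfies \eqref{eq:eta}, and $\eta\le60e^{800A}\delta_1$.

For known noise, subtract an independent simulated copy $\xi_i'$ of $\xi$ from each $X_i$. The result is an $\varepsilon$-corrupted sample whose noise $\xi_i-\xi_i'$ lies in $\Xi^{\rm sym}_{2\sigma^2}$. Replacing $\sigma^2$ by $2\sigma^2$ preserves the assumptions and multiplies $\delta^*$ by at most $\sqrt2$. \qed

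\section{Proof for Symmetric or Known Distribution Case}

\subsection*{Proof of Theorem \ref{thm:conf}}

By Lemma \ref{lem:basic}, halving the sample size changes only constants. We therefore assume that two independent clean samples of size $N$ are available. Let $P$ be the law of one observation, and set
\[
\ell=\lceil4m/\alpha\rceil,\qquad L=\lfloor N/(2\ell)\rfloor,\qquad\bar\sigma^2=2\sigma^2/\alpha,\qquad b_*=p_0L/100 .
\]
We use Algorithm \ref{alg:full} with $\bar\sigma$ in place of $\sigma$. The product $mb_*$ is at least a constant multiple of $\alpha N$, and $h(\delta_1)\le N\delta_1^2/\sigma^2$. So we can choose $\delta$ with
\[
\bar\sigma\vee\delta_1\le\delta\le C_\alpha(\delta^*+\sigma),\qquad h(\delta)\le mb_*\delta^2/\bar\sigma^2,
\]
and Theorem \ref{thm:block} applies. For $C_\alpha$ large, the assumption $N\ge C_\alpha N_0(n)$ ensures that
\begin{equation}\label{eq:L}
L\ge\ell,\qquad\bar b\le p_0L/8 .
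\end{equation}

Call a sequence in $(\R^n)^N$ \emph{successful} if it has a subsequence of length $\bar bm$ whose $\bar b$ consecutive blocks are all good. Let $F$ be the set of sequences for which the proportion of successful reorderings is less than $p_0/8$.

\begin{lemma}[Amplification]\label{lem:amp}
With $\gamma=(\alpha p_0/8)^2$, we have $P^{\otimes N}(F)\le e^{-\gamma N}$.
\end{lemma}

\begin{proof}
Suppose not, and let $(Z_1,\dots,Z_N)$ have law $Q=P^{\otimes N}(\,\cdot\mid F)$. The set $F$ is invariant under permutations, so $Q$ is exchangeable. Consequently
\begin{equation}\label{eq:contra}
Q(\text{successful})<p_0/8,\qquad\KL(Q\,\|\,P^{\otimes N})\le\gamma N .
\end{equation}
We will contradict the first inequality.

\paragraph{Batches are almost independent.} For $0\le t<N$, let $Q_t$ be the conditional law of $Z_{t+1}$ given $Z_1,\dots,Z_t$, and let $D_t=\E\KL(Q_t\|P)$. The chain rule gives $\sum_tD_t\le\gamma N$. By exchangeability, $Q_t$ is also the conditional law of $Z_{t+i+1}$ given $Z_1,\dots,Z_t$. Hence
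\[
D_{t+i}-D_t=\E\KL(Q_{t+i}\|Q_t)\ge0 .
\]
So $D_t$ is non-decreasing, and $D_t\le2\gamma$ for $t\le N/2$.

Cut the first $L\ell\le N/2$ points into $L$ batches of length $\ell$. For $t\in\{0,\ell,\dots,(L-1)\ell\}$, let $Q_t^{(\ell)}$ be the conditional law of $(Z_{t+1},\dots,Z_{t+\ell})$ given $Z_1,\dots,Z_t$. Then
\[
\E\KL(Q_t^{(\ell)}\|Q_t^{\otimes\ell})=\sum_{i=0}^{\ell-1}(D_{t+i}-D_t)\le\ell(D_{t+\ell}-D_t).
\]
Summed over the batches, the right side is at most $2\gamma\ell\le2\gamma L$. The inequalities of Pinsker and Jensen now give
\begin{equation}\label{eq:pin}
\frac1L\sum_t\E\TV(Q_t^{(\ell)},Q_t^{\otimes\ell})\le\sqrt\gamma,\qquad\E\TV(Q_t,P)\le\sqrt\gamma .
\end{equation}

\paragraph{Restoring symmetry.} Let a check denote reflection about $\mu$, and let $S_t=P\wedge\check P\wedge Q_t\wedge\check Q_t$ be the minimum of the four measures. It is symmetric about $\mu$. The measure $P\wedge\check P$ has mass at least $\alpha$, and
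\[
P\wedge\check P-S_t\le(P-Q_t)_++(\check P-\check Q_t)_+ .
\]
So the mass of $S_t$ is at least $\alpha-2\TV(P,Q_t)$. By \eqref{eq:pin}, it is at least $\alpha/2$ with probability at least $1-4\sqrt\gamma/\alpha$. On this event, the normalization $\bar S_t$ of $S_t$ satisfies $\bar S_t\le(2/\alpha)P$. It is then a symmetric law about $\mu$ with covariance $\preceq\bar\sigma^2I$.

\paragraph{Extracting good blocks.} Process the batches in order. In the batch following time $t$, retain each point $Z_i$ with probability $(dS_t/dQ_t)(Z_i)$, using fresh independent coins. Accept the batch if at least $m$ points are retained and the first $m$ of them form a good block after the blocks accepted so far. Once $\bar b$ blocks have been accepted, accept every further batch.

Condition on the earlier points and coins, and suppose that $S_t$ has mass at least $\alpha/2$. The batch has conditional law $Q_t^{(\ell)}$. If its law were $Q_t^{\otimes\ell}$ instead, the number of retained points would be binomial with mean at least $2m\ge36$. By Chebyshev's inequality it would be at least $m$ with probability at least $1/2$. Given their number, the retained points would be independent with law $\bar S_t$. By Theorem \ref{thm:block}(a), the batch would then be accepted with probability at least $p_0/2$.

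By \eqref{eq:pin}, the expected number of accepted batches under $Q$ is therefore at least
\[
L\Big[\frac{p_0}2\Big(1-\frac{4\sqrt\gamma}\alpha\Big)-\sqrt\gamma\Big]\ge\frac{p_0L}4 .
\]
The number of accepted batches never exceeds $L$, so it is at least $p_0L/8$ with probability at least $p_0/8$. By \eqref{eq:L}, the sequence is successful on that event. This contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conf}]
Draw $N$ independent uniform reorderings of the first sample. Run Algorithm \ref{alg:full} on every subsequence of length $\bar bm$ of each reordering. This produces a list of at most $N2^N\le4^N$ points. Put $r=C_0\delta$, so that $r\ge25\sigma$. By Lemma \ref{lem:amp} and Theorem \ref{thm:block}(b), the list contains a point $\nu_0$ within $r$ of $\mu$, except with probability $e^{-\gamma N}+e^{-p_0N/8}$. Condition on such a list.

Say that $\nu$ beats $\nu'$ if more than half of the second sample is strictly closer to $\nu$ than to $\nu'$. Output the first list element that beats every list element more than $4r$ away from it, or $0$ if there is none.

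Suppose $\|\nu-\nu_0\|>4r$. Then $\mu$ lies on the side of $\nu_0$, at distance at least $r$ from the bisecting hyperplane. By Chebyshev's inequality, an observation fails to be strictly closer to $\nu_0$ with probability at most $25^{-2}$. So $\nu_0$ fails to beat $\nu$ with probability at most $(2/25)^N$. By a union bound, $\nu_0$ is eligible except with probability $(8/25)^N\le e^{-N}$. When it is eligible, every eligible point is within $4r$ of $\nu_0$, and the output is within $5r$ of $\mu$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

\paragraph{Robustness.} Take $\varepsilon_\alpha\le1/4$ and put $q=\lfloor\varepsilon N\rfloor$. For each $S\subseteq[N]$ of size $N-2q\ge N/2$, let $\hat\mu_S$ be the estimator of Theorem \ref{thm:conf} applied to the points indexed by $S$. We use the same auxiliary randomness for all $S$. By Lemma \ref{lem:basic} and a union bound, there is $r\le C_\alpha(\delta^*+\sigma)$ for which the event
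\[
\mathcal E_1=\{\|\hat\mu_S(\tilde X)-\mu\|\le r\text{ for all }S\}
\]
fails with probability at most $\binom N{2q}e^{-\gamma_\alpha N/2}$. For $\varepsilon_\alpha$ small, this is at most $e^{-\gamma_\alpha N/4}$.

Choose a set $S_0$ of size $N-q$ that minimizes the diameter of $\{\hat\mu_S(X):S\subseteq S_0,\ |S|=N-2q\}$. Let $\hat\nu$ be any member of this collection. On $\mathcal E_1$, a set of $N-q$ uncorrupted indices gives diameter at most $2r$, so the same bound holds for $S_0$. Also, $S_0$ contains $N-2q$ uncorrupted indices, and the estimate they give is within $r$ of $\mu$. Hence $\|\hat\nu-\mu\|\le3r$ on $\mathcal E_1$, whatever the adversary does.

\paragraph{Expected loss.} Let $\bar\mu$ be a coordinatewise median of $X$. If $|\bar\mu_j-\mu_j|>t$, then at least $N/4$ clean points deviate from $\mu_j$ by more than $t$ in coordinate $j$. Thus
\[
\PP(|\bar\mu_j-\mu_j|>t)\le2^N(\sigma^2/t^2)^{N/4}=(4\sigma/t)^{N/2}.
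\]
For $N\ge12$ this gives $\E\|\bar\mu-\mu\|^4\le n\sum_j\E|\bar\mu_j-\mu_j|^4\lesssim n^2\sigma^4$. It also shows that $\mathcal E_2=\{\|\bar\mu-\mu\|\le8\sigma\sqrt n\}$ fails with probability at most $n2^{-N/2}$.

Let $\hat\mu$ be the projection of $\hat\nu$ onto $B(\bar\mu,8\sigma\sqrt n)$. On $\mathcal E_1\cap\mathcal E_2$ this ball contains $\mu$, so the error is at most $3r$. In all cases the error is at most $\|\bar\mu-\mu\|+8\sigma\sqrt n$. By Cauchy--Schwarz,
\[
\E\|\hat\mu-\mu\|^2\lesssim r^2+n\sigma^2\big(e^{-\gamma_\alpha N/4}+n2^{-N/2}\big)^{1/2}\lesssim r^2+\sigma^2,
\]
where the last step uses $N\ge C_\alpha N_0(n)$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

The lower bounds are given by Lemma \ref{lem:lower}. If $60\delta_1\le\sigma$, the upper bounds with $\delta_1$ in place of $\delta^*$ follow from \eqref{eq:small} and $\M_\alpha\le\M$. If $60\delta_1>\sigma$, Theorem \ref{thm:upper} bounds $\M_\alpha$ by a constant depending on $\alpha$ times $\delta_1^2$, and $\alpha=1$ covers $\Msym$. In both cases we finish with the trivial bound $d^2$ and the inequality $\delta_1\wedge d\le5\delta^*$. Known noise reduces to symmetric noise as in the proof of Theorem \ref{thm:general}. \qed

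\end{document}
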